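\documentclass{amsart}
\usepackage{amssymb,mathrsfs}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{exa}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\R}{\mathscr{R}}
\newcommand{\K}{\mathscr{K}}

\begin{document}

\title[Continuity theorems of exact order]{Continuity theorems of exact order for the number of losses in the $M/M/1/n$ queueing system}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies the number of losses during a busy period of a $GI/GI/1/n$ queue in which the interarrival or the service time distribution is continuous. Under a Cram\'er-type condition on the residual lifetimes, this number is bounded stochastically from both sides by explicit modified geometric variables. The bounds are applied to distributions that lack memory up to an error $\epsilon\le1/160$ in the uniform metric. For all $n\ge1$ and all loads $\rho$, the worst-case relative error of the $M/M/1/n$ approximation is found up to absolute constants. It is $\min\{1,\epsilon(1/n+n|\rho-1|)\}$ for Poisson input, and $\min\{1,\epsilon(1+n(\kappa-1))\}$, $\kappa=\max\{\rho,1/\rho\}$, when both distributions are perturbed. For Poisson input and $\rho=1$, the worst-case error in the uniform metric has order $\epsilon/n^2$. Finally, let the input be Poisson, $\rho\le1$, and let the service time distribution merely be within $\epsilon$ of the exponential one with the same mean. Then the error in total variation is $O(\epsilon\log(1/\epsilon))$ uniformly in $n$, and this order is attained at $\rho=1$.
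\end{abstract}
\maketitle

\section{Introduction}

\subsection{Motivation, the problem and related work}

A queue with nearly exponential interarrival and service times is commonly analysed as if it were Markovian. We ask how much this changes the distribution of the number of losses, and how the error depends on the buffer size.

Consider a $GI/GI/1/n$ queue with $n$ waiting places. The interarrival times $\tau_i$ have distribution $A$ and mean $1/\lambda$, and the service times $\chi_i$ have distribution $B$ and mean $1/\mu$. Throughout, at least one of $A$, $B$ is continuous, so an arrival almost surely never coincides with a departure. An atom at zero is allowed, simultaneous events being taken one at a time. Put
\[
\rho=\lambda/\mu,\qquad \kappa=\max\{\rho,1/\rho\}.
\]
We write $L_n$ for the number of customers lost in a busy period, and $M_n(t)$ for the same quantity in the $M/M/1/n$ queue with load $t$.

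The closest work is Abramov \cite{A08}, which builds on \cite{A01,A06}. It treats Poisson input and service times that lack memory up to an error $\epsilon$. Its main result, Theorem 2.4, bounds $L_n$ stochastically from below by a random sum indexed by the $n$th generation of a Galton--Watson process. The summands are defined through a minorant of the residual service distributions in a special partial order. An upper bound is added in Theorem 4.2 when $B$ is new better than used (NBU).

In these bounds an error is made in each of the $n$ generations. For example, let $\rho=1$. Then $\E L_n=1$ for all $n$ (Abramov \cite{A97}, Righter \cite{Ri}, Wolff \cite{Wo}). Put $\beta=(1-\widehat B(\lambda))/\widehat B(\lambda)$, where $\widehat B$ is the Laplace--Stieltjes transform. The upper bound of \cite{A08} has mean $\beta^n$, and $\beta>1$ for a nonexponential NBU distribution. The lower bound constructed there has mean at most $\beta^n$, and $\beta<1$ for a nonexponential distribution that is new worse than used. We obtain two-sided bounds in which the error does not accumulate. They need neither an ageing assumption nor Poisson input.

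Among related results, Pek\"oz \cite{Pe} derives moments of $L_n$ when $A$ or $B$ is exponential. Abramov \cite{Ab,As} later gave bounds, based on the uniform metric, for stationary loss probabilities and for expectations over a busy period. Van Dijk and Miyazawa \cite{DM} bound the effect of perturbations on stationary characteristics of the $GI/GI/1/n$ queue. Ciucu, Poloczek and Rizk \cite{CPR} give martingale bounds for queue and loss distributions in finite buffers with Markovian arrivals.

\subsection{The main conditions}

For a distribution function $H$ on $[0,\infty)$ let $\overline H=1-H$. The residual distribution $H_y$ is given by $\overline H_y(x)=\overline H(x+y)/\overline H(y)$, where $y\ge0$ always ranges over the points with $\overline H(y)>0$. Let $E_\alpha(x)=1-\e^{-\alpha x}$. The uniform (Kolmogorov) metric is denoted by $\K$, and $d_{TV}(X,Y)=\sup_C|\Pr\{X\in C\}-\Pr\{Y\in C\}|$.

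\medskip
$\bullet$ \textit{Condition (L)}. Either $\rho=1$, in which case we put $s=0$, or there is a real $s\ne0$ with $\widehat A(-s)\widehat B(s)=1$. (Such a root is unique by strict convexity.) Put $\theta=\widehat A(-s)$ and $\sigma=1/\theta=\widehat B(s)$. Define positive functions $\xi$ and $\zeta$ by
\[
\widehat B_y(s)=\sigma^{\xi(y)},\qquad \widehat A_y(-s)=\theta^{\zeta(y)}\qquad\text{if }s\neq0,
\]
\[
\xi(y)=\mu\int_0^\infty\overline B_y(x)\dd x,\qquad
\zeta(y)=\lambda\int_0^\infty\overline A_y(x)\dd x\qquad\text{if }s=0.
\]
These functions are required to be bounded. Their infima and suprema are denoted by $\xi_-,\zeta_-$ and $\xi_+,\zeta_+$. We call $\theta$ the \emph{effective load}.

\medskip
$\bullet$ \textit{Condition (A)}. We have $B=pF+(1-p)E_\mu$, where $0<p\le1$, the distribution $F$ has mean $1/\mu$, and
\[
\sup_{x,y\ge0}|F_y(x)-F(x)|\le\epsilon .
\]
The same condition for $A$ has $\lambda$ in place of $\mu$.

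\medskip
$\bullet$ \textit{Condition (K)}. We have $A=E_\lambda$ and $\K(B,E_\mu)\le\epsilon$, where $0<\epsilon<1$.

\subsection{Discussion of the conditions and the results}

Condition (A) is the weakest of the main conditions of \cite{A08}. None of the other conditions of that paper is used here.

For $t>0$ and real $x$ put
\[
[x]_t=\frac{t^x-1}{t-1}\quad(t\neq1),\qquad [x]_1=x .
\]
This function increases in $x$, vanishes at $x=0$, and satisfies $[x]_t=t^{x-1}[x]_{1/t}$. Let $G(q,m)$ be a nonnegative integer-valued variable with
\[
\Pr\{G(q,m)\ge k\}=q\,(1-1/m)^{k-1},\qquad k\ge1 .
\]
It is positive with probability $q$, and its mean given that it is positive is $m$. Values $q>1$ and $m<1$ are replaced by $1$. It is stochastically nondecreasing in both parameters. As is well known, and as Theorem \ref{main} also shows, $M_n(t)$ is distributed as $G(q_n(t),m_n(t))$, where
\[
q_n(t)=1/[n+2]_{1/t},\qquad m_n(t)=[n+2]_t .
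\]
The \emph{relative error} $\R(L_n,M_n(t))$ is the infimum of those $d\in[0,1)$ for which
\begin{equation}\label{rel}
G\big((1-d)q_n(t),(1-d)m_n(t)\big)\le_{st}L_n\le_{st}
G\Big(\frac{q_n(t)}{1-d},\frac{m_n(t)}{1-d}\Big).
\end{equation}
It equals $1$ if there is no such $d$.

Theorem \ref{main} places $L_n$ between two variables $G(q,m)$ under Condition (L). For Poisson input its meaning is simple: a nonexponential service time replaces the load by $\theta$ and changes the buffer size by an amount between $\xi_--1$ and $\xi_+-1$.

If $A$ and $B$ satisfy Condition (A) and $\epsilon\kappa\le1/80$, it follows that $\R(L_n,M_n(\theta))\le30\epsilon\kappa$ for every $n$ (Theorem \ref{eff}). For Poisson input, $\rho=1$ and small $\epsilon$, the error even decreases with $n$: in the uniform metric its worst-case order is $\epsilon/(n+2)^2$ (Corollary \ref{crit}). For $n\ge1$ and $\epsilon\le1/160$, Theorem \ref{order} gives the exact order of the worst-case value of $\R(L_n,M_n(\rho))$, simultaneously in $\epsilon$, $n$ and $\rho$.

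Condition (K) says nothing about residual times and admits heavy tails. Corollary \ref{kol} shows that it still gives continuity in total variation uniformly in $n$, provided that the load $\theta$ is used when $\rho>1$.

The numerical constants are not optimized. For small fixed $n$ the bounds of \cite{A08}, which use more information about $B$, can be tighter than ours.

\subsection{Organization and methods}

Sections 2, 3 and 4 treat Conditions (L), (A) and (K). Each starts with a lemma, proved in Appendix A, B and C respectively.

Bounding an exponential martingale by extremal residual lifetimes is an idea of Kingman \cite{Ki} and Ross \cite{Ro}. Exponential martingales in the queue length and the remaining times are also known, see Miyazawa \cite{Mi}. The additional step here is to carry the value of the martingale from each loss to the next, so that the errors at successive losses cancel. Section 3 also uses a standard comparison of event sequences (cf.\ Whitt \cite{Wh}). Section 4 uses the value-function method of perturbation theory, as in \cite{DM}.

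\section{The number of losses under Condition (L)}

Let a busy period start at time $0$. While it lasts, arrivals occur at the times $\tau_1+\dots+\tau_i$ and departures at the times $\chi_1+\dots+\chi_j$. Continue both renewal processes forever, and number their events $r=1,2,\dots$ in order of time. Let $\mathcal F_r$ be generated by the times and types of the first $r$ events. Let $Z_r$ be $1$ plus the number of arrivals minus the number of departures among them. Let $U_r$ and $V_r$ be the remaining interarrival and service times just after event $r$.

If event $r$ is an arrival and the elapsed service time is $y$, put $(\xi_r,\zeta_r)=(\xi(y),1)$. If it is a departure and the elapsed interarrival time is $y$, put $(\xi_r,\zeta_r)=(1,\zeta(y))$. Put $\xi_0=\zeta_0=1$ and
\[
X_r=Z_r+\xi_r-\zeta_r .
\]

\begin{lem}\label{mart}
{\rm(i)} Given $\mathcal F_r$, the variables $U_r$ and $V_r$ are independent. Their distributions are $A,B$ for $r=0$, $A,B_y$ after an arrival, and $A_y,B$ after a departure.

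{\rm(ii)} Under Condition (L), $[X_r+c]_\sigma$ is an $\mathcal F_r$-martingale for every real $c$, and the sequence $Z_r$ is almost surely unbounded.
\end{lem}

\begin{thm}\label{main}
Under Condition (L), for every $n\ge0$,
\[
G(q_-,m_-)\le_{st}L_n\le_{st}G(q_+,m_+),
\]
where
\[
q_\pm=\frac{[\zeta_\pm]_\sigma}{[n+\xi_\mp+\zeta_\pm]_\sigma},\qquad
m_\pm=[n+\xi_\pm+\zeta_\pm]_\theta .
\]
\end{thm}

\begin{proof}
Let $T_0=0$, and on $\{L_n\ge k\}$ let $T_k$ be the index of the $k$th loss. From $T_k$ onwards the number of customers is $Z_r-k$, until the first index $T_k'>T_k$ at which $Z_r-k\in\{0,n+2\}$. This index is finite by Lemma \ref{mart}. The value $0$ means that $L_n=k$. The value $n+2$ means that $T_k'=T_{k+1}$.

Fix $z\ge0$ and consider the martingale $[X_r-k-1+z]_\sigma$, which is bounded between $T_k$ and $T_k'$. At $T_k$ it equals $[z]_\sigma$ if $k=0$, and $[n-1+\xi_{T_k}+z]_\sigma$ if $k\ge1$. At $T_k'$ it equals $[z-\zeta_{T_k'}]_\sigma$ if $L_n=k$, and $[n+\xi_{T_{k+1}}+z]_\sigma$ otherwise. Put
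\[
W_k=\E\big\{[n+\xi_{T_k}+z]_\sigma;\,L_n\ge k\big\},\qquad
R_k=\E\big\{[z-\zeta_{T_k'}]_\sigma;\,L_n=k\big\}.
\]
Optional stopping gives $W_1+R_0=[z]_\sigma$ and
\begin{equation}\label{rec}
W_{k+1}+R_k=\E\big\{[n-1+\xi_{T_k}+z]_\sigma;\,L_n\ge k\big\},\qquad k\ge1 .
\end{equation}
For $x>0$ we have
\begin{equation}\label{step}
[x-1]_\sigma=[x]_\sigma-\sigma^{x-1}=\big(1-1/[x]_\theta\big)[x]_\sigma .
\end{equation}

Take $z=\zeta_+$. Then $R_k\ge0$. Hence $W_1\le[\zeta_+]_\sigma$, and \eqref{rec}, \eqref{step} give $W_{k+1}\le(1-1/m_+)W_k$. Since $W_k\ge[n+\xi_-+\zeta_+]_\sigma\Pr\{L_n\ge k\}$, the upper bound follows.

Take $z=\zeta_-$. Then $R_k\le0$. Hence $W_1\ge[\zeta_-]_\sigma$ and $W_{k+1}\ge(1-1/m_-)W_k$. (If $m_-$ has been replaced by $1$, this only says that $W_{k+1}\ge0$.) Since $W_k\le[n+\xi_++\zeta_-]_\sigma\Pr\{L_n\ge k\}$, the lower bound follows.
\end{proof}

\begin{exa}\label{ex}
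Let $0<\epsilon<1$ and $w=1-\epsilon$. The distribution with tail $w\e^{-w\alpha x}$, $x\ge0$, has mean $1/\alpha$, and all its residual distributions equal $E_{w\alpha}$. It therefore satisfies Condition (A) with $p=1$. In both cases below, Condition (L) holds with $s=w(\lambda-\mu)$ and with constant $\xi,\zeta$. The two bounds of Theorem \ref{main} then coincide, and $L_n$ is distributed as some $G(q,m)$.

(a) Let $A=E_\lambda$ and $\overline B(x)=w\e^{-w\mu x}$. Then $\sigma=\epsilon+w/\rho$, $\zeta=1$, $\theta^\xi=\rho$, $[\xi]_\sigma=1/w$ and $[\xi]_\theta=1+\epsilon\rho/w$. Therefore
\begin{equation}\label{exa}
\frac1q=[n+1]_\sigma+\frac{\sigma^{n+1}}w,\qquad
m=1+\frac{\epsilon\rho}w+\rho[n+1]_\theta,
\end{equation}
\begin{equation}\label{exa2}
qm=\theta^{n+\xi}=\rho^{n+1}\big(1+\epsilon(\rho-1)\big)^{-n}.
\end{equation}

(b) Let $\overline A(x)=w\e^{-w\lambda x}$ and $B=E_\mu$. Then $\theta=\epsilon+w\rho$, $\xi=1$ and $[\zeta]_\theta=1/w$. Therefore
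\begin{equation}\label{exb}
qm=[\zeta]_\theta\,\theta^{n+1}=\rho^{n+1}\big(1+\epsilon(1/\rho-1)\big)^{n+1}/w .
\end{equation}
\end{exa}

\section{The number of losses under Condition (A)}

The following lemma converts Condition (A) into bounds on transforms, including their values at negative arguments.

\begin{lem}\label{rates}
Let $B$ satisfy Condition (A), and let $\gamma\ge\mu$ and $8\epsilon\gamma<\mu$. There are numbers $0<\mu_-\le\mu\le\mu_+$ with $\mu_-/\mu_+\ge1-8\epsilon\gamma/\mu$ and the following property. If $H$ is $B$ or one of the $B_y$, and $-\mu_-<s\le\gamma$, then
\begin{equation}\label{v}
\int_0^\infty\e^{-sx}\overline H(x)\dd x=\frac1{v+s},\qquad \widehat H(s)=\frac v{v+s}
\end{equation}
for some $v=v(H,s)\in[\mu_-,\mu_+]$.
\end{lem}

We also need the inequality
\begin{equation}\label{invS}
\frac1{[n+2]_t}=1-t+\frac{t^{n+2}}{[n+2]_t}\le1-t+\frac1{n+2},\qquad 0<t\le1 .
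\end{equation}

\begin{thm}\label{eff}
Let $A$ and $B$ satisfy Condition (A), and let $\epsilon\kappa\le1/80$. Then Condition (L) holds,
\begin{equation}\label{theta}
|\theta-1|\le\tfrac43|\rho-1|,\qquad |\theta-\rho|\le27\epsilon\kappa|\rho-1|,
\end{equation}
and for all $n\ge0$
\begin{equation}\label{effGI}
\R(L_n,M_n(\theta))\le30\epsilon\kappa .
\end{equation}
If moreover $A=E_\lambda$, then with $\theta_*=\min\{\theta,1/\theta\}$,
\begin{equation}\label{effM}
\R(L_n,M_n(\theta))\le12\epsilon\kappa\Big(\frac1{n+2}+1-\theta_*\Big).
\end{equation}
\end{thm}

\begin{proof}
Put $\gamma=\max\{\lambda,\mu\}$ and $\eta=10\epsilon\kappa\le1/8$. Lemma \ref{rates}, applied to $B$ and to $A$, gives intervals $[\mu_-,\mu_+]$ and $[\lambda_-,\lambda_+]$ with $\mu_-\ge0.9\mu$ and $\lambda_-\ge0.9\lambda$. Their lengths are at most $8\epsilon\gamma/0.9$, and hence at most
\[
\Delta=9\epsilon\gamma=0.9\,\eta\min\{\lambda,\mu\}.
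\]

We first find the root. Every $s$ in $I=[\lambda_--\mu_+,\lambda_+-\mu_-]$ satisfies $-\mu_-<s<\lambda_-$ and $|s|\le|\lambda-\mu|+2\Delta\le\gamma$. Thus $s\mapsto v(A,-s)-v(B,s)$ is a continuous map of $I$ into itself, and it has a fixed point $s$. Zero is a fixed point exactly when $\rho=1$, and in that case we choose it. Write $\tilde\lambda=v(A,-s)$ and $\tilde\mu=v(B,s)$. Then $s=\tilde\lambda-\tilde\mu$, and \eqref{v} gives
\[
\widehat A(-s)=1/\widehat B(s)=\tilde\lambda/\tilde\mu=\theta .
\]

Let $v=v(B_y,s)$ and $u=v(A_y,-s)$. For $s\ne0$ we have $\theta^{\xi(y)}=(v+s)/v$ and $\theta^{\zeta(y)}=u/(u-s)$. For $s=0$ we have $\xi(y)=\mu/v$ and $\zeta(y)=\lambda/u$. So $\xi$ and $\zeta$ are bounded, and Condition (L) holds. In either case
\[
\frac1{[\xi(y)]_\theta}=1+\frac{v-\tilde\mu}{\tilde\mu},\qquad
\frac1{[\xi(y)]_\sigma}=1+\frac{v-\tilde\mu}{\tilde\lambda},
\]
\[
\frac1{[\zeta(y)]_\theta}=1+\frac{u-\tilde\lambda}{\tilde\mu},\qquad
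\frac1{[\zeta(y)]_\sigma}=1+\frac{u-\tilde\lambda}{\tilde\lambda}.
\]
Each right-hand side is within $\eta$ of $1$. Hence $[z]_t$ lies in $J=[1-\eta,(1-\eta)^{-1}]$ whenever $z\in\{\xi_\pm,\zeta_\pm\}$ and $t\in\{\theta,\sigma\}$. For $x\ge0$,
\begin{equation}\label{shift}
\frac{[x+z]_t}{[x+1]_t}=1+\frac{[z]_t-1}{[x+1]_{1/t}},
\end{equation}
and this ratio also lies in $J$, because $[x+1]_{1/t}\ge1$.

Replace the occurrences of $\xi_\pm$ and $\zeta_\pm$ in Theorem \ref{main} by $1$, one at a time. This writes $q_\pm/q_n(\theta)$ as a product of three factors from $J$, and $m_\pm/m_n(\theta)$ as a product of two. The relative error is therefore at most $1-(1-\eta)^3\le3\eta$, which is \eqref{effGI}.

If $A=E_\lambda$, then $\zeta_\pm=1$, and only one factor \eqref{shift}, with $x=n+1$, or its reciprocal occurs. The factor \eqref{shift} differs from $1$ by at most
\[
\frac{\eta}{(1-\eta)[n+2]_{\theta_*}}\le\frac{12\epsilon\kappa}{[n+2]_{\theta_*}} .
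\]
Together with \eqref{invS} this gives \eqref{effM}.

It remains to prove \eqref{theta}. By Fubini's theorem,
\[
\frac1\mu-\frac1{\tilde\lambda}=\int_0^\infty(1-\e^{-sx})\overline B(x)\dd x
=s\int_0^\infty\overline B(y)\int_0^\infty\e^{-sx}\overline B_y(x)\dd x\dd y .
\]
By \eqref{v} this equals $s/(\mu(v+s))$ for some $v\in[\mu_-,\mu_+]$. Thus $\tilde\lambda/\mu=1+s/v$. In the same way $\tilde\mu/\lambda=1-s/u$ for some $u\in[\lambda_-,\lambda_+]$. With $a=\tilde\mu/v-1$ and $b=\tilde\lambda/u-1$, these identities become
\[
\tilde\lambda/\mu=\theta+(\theta-1)a,\qquad \tilde\lambda/\lambda=1-(\theta-1)b .
\]
The first quantity is $\rho$ times the second, so $\rho-\theta=(\theta-1)(a+\rho b)$. Both $|a|$ and $\rho|b|$ are at most $\Delta/(0.9\mu)\le\eta$. Hence $|\rho-\theta|\le2\eta|\theta-1|$, and \eqref{theta} follows since $2\eta\le1/4$.
\end{proof}

\begin{cor}\label{crit}
Let $A=E_\lambda$ and $\rho=1$, and let $B$ satisfy Condition (A) with $0<\epsilon<1/8$. Put $c=1-8\epsilon$. For all $n\ge0$ and $k\ge1$,
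\[
\frac1{n+1+1/c}\Big(\frac{n+c}{n+1+c}\Big)^{k-1}\le\Pr\{L_n\ge k\}
\le\frac1{n+1+c}\Big(\frac{n+1/c}{n+1+1/c}\Big)^{k-1}.
\]
With the supremum taken over all such $B$,
\[
\frac{\epsilon}{(n+2)^2}\le\sup_B\K(L_n,M_n(1))\le\frac{32\epsilon}{(1-8\epsilon)(n+2)^2}.
\]
\end{cor}

\begin{proof}
Lemma \ref{rates} with $\gamma=\mu$ and $s=0$ gives $c\le\xi(y)\le1/c$. The first statement now follows from Theorem \ref{main}. It holds for $M_n(1)$ too, so $\K(L_n,M_n(1))$ is at most the largest gap between its two sides.

Put $a=n+1+c$ and $b=n+1+1/c$. Factoring the difference of powers gives $(1-1/b)^j-(1-1/a)^j\le1-a/b$ for all $j\geq0$. The gap is therefore at most $2(b-a)/(ab)$. Here $b-a\le16\epsilon/c$ and $ab\ge(n+2)^2$, which proves the upper bound. In Example \ref{ex}(a),
\[
\frac1{n+2}-\Pr\{L_n\ge1\}=\frac1{n+2}-\frac1{n+1+1/w}\ge\frac{\epsilon}{(n+2)^2}.\qedhere
\]
\end{proof}

We now compare the queue with the $M/M/1/n$ queue that has the same arrival and service rates.

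\begin{thm}\label{order}
Let $n\ge1$, $\rho>0$ and $0<\epsilon\le1/160$. Let $\omega_{GI}$ be the supremum of $\R(L_n,M_n(\rho))$ over the queues with load $\rho$ in which $A$ and $B$ satisfy Condition (A). Let $\omega_M$ be the same supremum restricted to $A=E_\lambda$. Put
\[
\Phi_M=\epsilon\Big(\frac1n+n|\rho-1|\Big),\qquad \Phi_{GI}=\epsilon\big(1+n(\kappa-1)\big).
\]
Then, for either subscript,
\[
\tfrac1{16}\min\{1,\Phi\}\le\omega\le\min\{1,250\,\Phi\}.
\]
\end{thm}

\begin{proof}
The functions $q_n$ and $m_n$ increase, and for $t\le t'$
\begin{equation}\label{load}
\min\Big\{\frac{q_n(t)}{q_n(t')},\frac{m_n(t)}{m_n(t')}\Big\}\ge(t/t')^{n+1}\ge1-2n(1-t/t').
\end{equation}

\textit{The upper bound for $\kappa\le2$.} Theorem \ref{eff} applies. By \eqref{load} and \eqref{theta}, replacing $\theta$ by $\rho$ adds at most
\[
2n|\theta-\rho|/\rho\le216\epsilon n|\rho-1|
\]
to the relative error. The bound \eqref{effGI} is at most $60\epsilon$. Since $1-\theta_*\le|\theta-1|$, the bound \eqref{effM} is at most $24\epsilon/n+32\epsilon|\rho-1|$. As $|\rho-1|\le\kappa-1$, both claims follow.

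\textit{The upper bound for $\kappa>2$.} Suppose that, given $\mathcal F_r$, the odds that the next event is an arrival always lie between $t=(1-\delta)\rho$ and $t'=\rho/(1-\delta)$, where $\delta<1$. Using common uniform variables, we can place the sequence $Z_{r+1}-Z_r$ termwise between two sequences of i.i.d.\ signs with odds $t$ and $t'$. Raising signs does not decrease the queue length at any step. It therefore preserves every loss and does not end the busy period at an earlier step. Hence $M_n(t)\le_{st}L_n\le_{st}M_n(t')$, and \eqref{load} gives
\[
\R(L_n,M_n(\rho))\le2n\delta .
\]
This inequality is trivial for $\delta\ge1$, so we may assume $\delta<1$ in the two choices below.

Let $A=E_\lambda$. Apply Lemma \ref{mart}(i), and Lemma \ref{rates} with $\gamma=\max\{\lambda,\mu\}$ and $s=\lambda$. The odds equal $\lambda/v$ with $v\in[\mu_-,\mu_+]$. So we can take $\delta=8\epsilon\max\{1,\rho\}\le16\epsilon|\rho-1|$.

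For general $A$ we use a result of Azlarov and Volodin \cite{AV}, see also \cite[Lemma 2.2]{A08}: if $F$ has mean $1/\mu$ and $\sup_y\K(F_y,F)\le\epsilon$, then $\K(F,E_\mu)\le2\epsilon$. Each $B_y$ is a mixture of $F_y$ and $E_\mu$. Thus $B$ and all $B_y$ are within $3\epsilon$ of $E_\mu$, and likewise for $A$. It follows that $\Pr\{U_r<V_r\mid\mathcal F_r\}$ is within $6\epsilon$ of $h=\rho/(1+\rho)$. The ratio of its odds to $\rho$, and the reciprocal of that ratio, are then at least
\[
\Big(1-\frac{6\epsilon}h\Big)\Big(1-\frac{6\epsilon}{1-h}\Big)\ge1-\frac{6\epsilon}{h(1-h)}\ge1-24\epsilon\kappa .
\]
So we can take $\delta=24\epsilon\kappa\le48\epsilon(\kappa-1)$. In both cases $2n\delta\le96\Phi$.

\textit{The lower bound.} Assume $\omega<1$ and put $Q=(1-\omega)^{-2}$. If $L_n$ is distributed as $G(q,m)$ with $q>0$, compare the tails in \eqref{rel} at $k=1$ and as $k\to\infty$. This shows that $q/q_n(\rho)$ and $m/m_n(\rho)$ lie between $1-\omega$ and $(1-\omega)^{-1}$. These two ratios and their product $qm/\rho^{n+1}$ therefore lie in $[1/Q,Q]$.

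Example \ref{ex}(a) belongs to both classes of queues, and \eqref{exa2} gives
\begin{equation}\label{low1}
Q-1\ge\epsilon n|\rho-1| .
\end{equation}
If $\rho\ge1$, then $\sigma\ge1/\rho$ in that example, and \eqref{exa} gives
\[
\frac{q_n(\rho)}q\ge1+\frac{\epsilon}{[n+2]_\rho}\ge1+\frac{\epsilon\rho^{-n-1}}{n+2}.
\]
If $\rho\le1$, then $\theta\ge\rho$, and \eqref{exa} gives $m/m_n(\rho)\ge1+\epsilon\rho/(n+2)$. Since $\rho^{-n-1}\ge1-(n+1)(\rho-1)$, in both cases
\begin{equation}\label{low2}
Q-1\ge\epsilon\Big(\frac1{n+2}-|\rho-1|\Big)\ge\epsilon\Big(\frac1{3n}-n|\rho-1|\Big).
\end{equation}
Four times \eqref{low1} plus three times \eqref{low2} gives $7(Q-1)\ge\Phi_M$.

For $\omega=\omega_{GI}$ we also have \eqref{exb}. If $\rho\le1$, it gives $Q\ge1+\Phi_{GI}$ directly. If $\rho\ge1$, it gives $wQ\ge1-2\epsilon n(\rho-1)$, so that
\[
Q-1\ge w(Q-1)\ge\epsilon-2\epsilon n(\rho-1).
\]
Adding three times \eqref{low1} yields $4(Q-1)\ge\Phi_{GI}$.

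In all cases $\omega\ge1-(1+\Phi/7)^{-1/2}$. This function of $\Phi$ is increasing and concave, vanishes at $0$, and exceeds $1/16$ at $1$. The lower bound follows.
\end{proof}

\begin{rem}
The lower bounds in Corollary \ref{crit} and Theorem \ref{order} remain true if atoms at zero are excluded, as they are in \cite{A08}. In Example \ref{ex}, replace the atom by a component $\epsilon E_\alpha$ with large $\alpha$, and adjust the other rate to keep the mean. The fast component has weight at most $\epsilon$ in every residual distribution, so Condition (A) holds. As $\alpha\to\infty$, the interarrival and service times can be coupled to converge almost surely. The limiting busy period has finitely many events and no ties between arrivals and departures. Hence $L_n$ converges almost surely, and \eqref{rel} passes to the limit.
\end{rem}

\section{The number of losses under Condition (K)}

In this section $A=E_\lambda$, and $\nu$ denotes the number of arrivals during one service. If $\rho>1$, the equation $\E\sigma^\nu=\sigma$ has a unique root $\sigma\in(0,1)$. With $s=\lambda(1-\sigma)$ and $\theta=1/\sigma$, this agrees with the earlier notation. Put
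\[
t=\rho\quad\text{if }\rho\le1,\qquad t=\theta\quad\text{if }\rho>1,\qquad S=[n+2]_t .
\]

\begin{lem}\label{serv}
Let $n\ge1$, and let $N$ be the number of services in a busy period. Then $\E N\le(1+\e)S$ if $\rho\le1$, and $\E N\le\e S/t$ if $\rho>1$.
\end{lem}

\begin{thm}\label{tv}
For Poisson input and any $B$ with finite positive mean,
\[
\sup_{n\ge0}d_{TV}(L_n,M_n(t))\le9D,\qquad D=\lambda\int_0^\infty|B(x)-E_{\lambda/t}(x)|\dd x .
\]
\end{thm}

\begin{proof}
Let $\nu'$ be the number of arrivals during a service with distribution $E_{\lambda/t}$. Since $\Pr\{\nu>i\}=\lambda\int_0^\infty\e^{-\lambda x}\frac{(\lambda x)^i}{i!}\overline B(x)\dd x$, we have $\sum_i|\Pr\{\nu>i\}-\Pr\{\nu'>i\}|\le D$. For bounded $f$, summation by parts gives
\begin{equation}\label{lip}
|\E f(\nu)-\E f(\nu')|\le D\sup_{i\ge0}|f(i+1)-f(i)| .
\end{equation}
This settles the case $n=0$, because $L_0=\nu$. Let $n\ge1$.

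Start the $M/M/1/n$ queue with load $t$ from $j$ customers, $0\le j\le n$, and let $Y_j$ be the number of losses before it empties. By the gambler's ruin formula and the Markov property, $Y_j$ is distributed as $G(h_j,S)$, where $h_j=[j]_{1/t}/[n+2]_{1/t}$. Define $h_j$ by this formula for all $j\ge0$. Then
\[
h_{j+1}-h_j=t^{n+1-j}/S,\qquad 1-h_n=(1+t)/S .
\]
Fix a function $\phi$ with values in $[0,1]$ and put
\[
\psi(j,l)=\E\phi(l+Y_j)=\phi(l)+c_lh_j,\qquad |c_l|\le1 .
\]
The probabilities $\Pr\{Y_n=k\}$ decrease in $k\ge0$, so $d_{TV}(Y_n,Y_n+1)=\Pr\{Y_n=0\}$. Therefore
\begin{equation}\label{top}
|\psi(n,l+1)-\psi(n,l)|\le(1+t)/S .
\end{equation}

Suppose that a service starts with $j$ customers present, after $l$ losses, and that $i$ customers arrive during it. The value of $\psi$ just after this service is
\[
f_{j,l}(i)=\psi\big(\min\{j-1+i,n\},\,l+(j-1+i-n)^+\big).
\]
The Markov property gives $\psi(j,l)=\E f_{j,l}(\nu')$. Along the busy period of the $M/GI/1/n$ queue, $\psi$ starts at $\E\phi(M_n(t))$ and ends at $\phi(L_n)$. Summing its conditional expected increments, we obtain
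\begin{equation}\label{tel}
|\E\phi(L_n)-\E\phi(M_n(t))|\le\E N\,\sup_{j,l}|\E f_{j,l}(\nu)-\E f_{j,l}(\nu')| .
\end{equation}

If $\rho\le1$, every increment of $f_{j,l}$ is at most $2/S$ in absolute value. By \eqref{lip} and Lemma \ref{serv}, the right-hand side of \eqref{tel} is at most $2(1+\e)D\le9D$.

If $\rho>1$, put $g(i)=\phi(l)+c_lh_{j-1+i}$. This is an affine function of $\sigma^i$, and $\E\sigma^\nu=\E\sigma^{\nu'}=\sigma$. Hence $f_{j,l}$ can be replaced by $f_{j,l}-g$ in \eqref{tel}. This difference vanishes for $j-1+i\le n$. For $j-1+i\ge n$ its increments are at most $(1+2t)/S$ in absolute value, by \eqref{top}. The right-hand side of \eqref{tel} is thus at most $\e(1+2t)D/t\le3\e D\le9D$.
\end{proof}

\begin{cor}\label{kol}
Put $\ell=\epsilon\log(\e/\epsilon)$. Under Condition (K), for all $n\ge0$,
\[
d_{TV}(L_n,M_n(\rho))\le18\rho\ell\quad(\rho\le1),\qquad
d_{TV}(L_n,M_n(\theta))\le90\rho^3\ell\quad(\rho>1).
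\]
For $\rho=1$, the supremum of $\K(L_n,M_n(1))$ over all $n$ and all $B$ satisfying Condition (K) is at least $(\frac12-o(1))\ell$ as $\epsilon\to0$.
\end{cor}

\begin{rem}
For $\rho>1$ the load $\theta$ cannot be replaced by $\rho$. In Example \ref{ex}(a) we have $1<\theta<\rho$, so $m/m_n(\rho)\to0$. Consequently $\liminf_n\K(L_n,M_n(\rho))\ge1-1/\rho$, however small $\epsilon$ is.
\end{rem}

\begin{proof}[Proof of Corollary \ref{kol}]
Since $B$ and $E_\mu$ have the same mean,
\[
\lambda\int_0^\infty|B(x)-E_\mu(x)|\dd x=2\lambda\int_0^\infty(\e^{-\mu x}-\overline B(x))^+\dd x\le2\rho\ell ,
\]
because the last integrand is at most $\min\{\epsilon,\e^{-\mu x}\}$. This proves the bound for $\rho\le1$.

Let $\rho>1$. We have $\lambda\int_0^\infty\e^{-sx}\overline B(x)\dd x=1$ with $s>0$, and the same expression for $E_\mu$ equals $(1+1/\rho-\sigma)^{-1}$. They differ by at most $2\rho\ell$, so $|1/\rho-\sigma|\le4\rho\ell$. We may assume $8\rho^2\ell\le1$, since otherwise the claim is trivial. Then $\theta\le2\rho$ and $|\theta-\rho|\le8\rho^3\ell$. Hence $D\le2\rho\ell+|\theta-\rho|\le10\rho^3\ell$, and Theorem \ref{tv} applies.

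For the last statement take $\lambda=\mu=1$. The distribution $B^0$ with tail $(\e^{-x}-\epsilon)^+$ has mean $1-\ell$. For $T\ge\ell/\epsilon$, move mass $\ell/T$ from its atom at zero to the point $T$. The resulting distribution has mean $1$ and satisfies Condition (K). It converges to $B^0$ in total variation as $T\to\infty$. A busy period has finitely many services, so for fixed $n$ the law of $L_n$ converges as well. It therefore suffices to estimate $\Pr\{L_n\ge1\}$ for $B^0$.

Put $a=\ell/(1+\ell)$. For $B^0$,
\[
\E(1+a)^\nu=1+a\int_0^\infty\e^{ax}(\e^{-x}-\epsilon)^+\dd x\le1+a\Big(\frac1{1-a}-\ell\Big)=1+a .
\]
Let $\Sigma_r$ be the random walk started at $1$ with steps distributed as $\nu-1$. Then $(1+a)^{\Sigma_r}$ is a supermartingale. For $n\ge1$, a loss occurs exactly when the walk exceeds $n$ before it reaches $0$. By optional stopping,
\[
\Pr\{L_n\ge1\}\le\frac a{(1+a)^{n+1}-1}\le\frac1{(n+1)(1+na/2)} .
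\]
With $n=\lceil\ell^{-3/4}\rceil$ we obtain
\[
\frac1{n+2}-\Pr\{L_n\ge1\}\ge\frac{na/2}{(n+1)(1+na/2)}-\frac1{(n+1)(n+2)}=\big(\tfrac12-o(1)\big)\ell .\qedhere
\]
\end{proof}

\section*{Appendix A: The proof of Lemma \ref{mart}}

Suppose that the first $r\ge1$ events consist of $i$ arrivals and $j$ departures. Their times and types determine $\tau_1,\dots,\tau_i$ and $\chi_1,\dots,\chi_j$. The only constraint on the other variables is $\chi_{j+1}>y$ if event $r$ is an arrival, or $\tau_{i+1}>y$ if it is a departure. Here the elapsed time $y$ is a function of the variables already determined. Independence now gives (i). (For Poisson input, compare \cite[Lemma 2.6]{A08}.)

Let $\mathcal G_r$ be generated by $\mathcal F_r$, $U_r$ and $V_r$. These $\sigma$-fields increase, and the type of event $r+1$ is $\mathcal G_r$-measurable. Also,
\[
U_r-V_r=(\tau_1+\dots+\tau_{i+1})-(\chi_1+\dots+\chi_{j+1}).
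\]

Let $s\ne0$. At an arrival, $\sigma^{Z_r}\e^{s(U_r-V_r)}$ is multiplied by $\sigma\e^{s\tau}$, where $\tau$ is a new interarrival time. At a departure it is multiplied by $\theta\e^{-s\chi}$, where $\chi$ is a new service time. Both factors have conditional mean $1$, so this sequence is a $\mathcal G_r$-martingale. By (i), its conditional expectation given $\mathcal F_r$ is $\sigma^{X_r}$. Thus $\sigma^{X_r}$ is an $\mathcal F_r$-martingale, and so is its affine function $[X_r+c]_\sigma$.

Let $s=0$. The increments of $Z_r+\mu(V_r-U_r)$ have the form $1-\mu\tau$ or $\mu\chi-1$, and their conditional means vanish because $\lambda=\mu$. The conditional expectation of this martingale given $\mathcal F_r$ is $X_r$, and the same conclusion follows.

If $\rho\ne1$, then $Z_r$ is unbounded by the strong law of large numbers. Let $\rho=1$. Then $\E\chi_1^2=(2/\mu)\int_0^\infty\overline B(y)\xi(y)\dd y<\infty$, and similarly $\E\tau_1^2<\infty$. At least one of the two variances is positive. By the central limit theorem for renewal processes, the absolute difference of the two counting processes tends to infinity in probability. So $Z_r$ is almost surely unbounded. \qed

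\section*{Appendix B: The proof of Lemma \ref{rates}}

Let $\mathcal H$ consist of $F$ and all $F_y$. This family contains the residual distributions of its members. Let $h_-$ and $h_+$ be the infimum and supremum over $\mathcal H$ of $\widehat H(\gamma)=\gamma\int_0^\infty\e^{-\gamma x}H(x)\dd x$. Condition (A) gives $h_+-h_-\le2\epsilon$.

Let $Y$ have distribution $H\in\mathcal H$, and let $\Gamma_1<\Gamma_2<\cdots$ be the points of an independent Poisson process of rate $\gamma$. Then $\Pr\{Y>\Gamma_1\}=1-\widehat H(\gamma)$. Given $\Gamma_k=y$ and $Y>y$, the probability of $Y>\Gamma_{k+1}$ is $1-\widehat H_y(\gamma)$. Therefore
\[
(1-h_+)^k\le\Pr\{Y>\Gamma_k\}\le(1-h_-)^k,\qquad k\ge1. \tag{B.1}
\]
For $s\le\gamma$, expansion of $\e^{(\gamma-s)x}$ gives a series with nonnegative terms:
\[
\gamma\int_0^\infty\e^{-sx}\overline H(x)\dd x=\sum_{k\ge1}(1-s/\gamma)^{k-1}\Pr\{Y>\Gamma_k\}. \tag{B.2}
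\]

Put $h=\mu/(\mu+\gamma)\le1/2$. For $H=F$ and $s=0$, the left-hand side of (B.2) is $\gamma/\mu=\sum_{k\ge1}(1-h)^k$. By (B.1) this forces $h_-\le h\le h_+$. Since $2\epsilon<\mu/(4\gamma)\le h/2$, we have $0<h_-\le h_+<1$. Define $\mu_\pm=\gamma h_\pm/(1-h_\pm)$. Then $\mu_-\le\mu\le\mu_+$, and
\[
\frac{\mu_-}{\mu_+}=\frac{h_-}{h_+}\cdot\frac{1-h_+}{1-h_-}
\ge\Big(1-\frac{2\epsilon}h\Big)\Big(1-\frac{2\epsilon}{1-h}\Big)
\ge1-\frac{2\epsilon(\mu+\gamma)^2}{\mu\gamma}\ge1-\frac{8\epsilon\gamma}\mu .
\]
Insert (B.1) into (B.2) and sum the geometric series. For $-\mu_-<s\le\gamma$ this gives
\[
\frac1{\mu_++s}\le\int_0^\infty\e^{-sx}\overline H(x)\dd x\le\frac1{\mu_-+s}.
\]
These inequalities also hold for $E_\mu$, and they are preserved by mixing. They therefore hold for $B$. They hold for $B_y$ too, since $B_y$ is a mixture of $F_y$ and $E_\mu$ in which $F_y$ has weight $p\overline F(y)/\overline B(y)$, as noted in \cite{A08}. This proves the first identity in \eqref{v}. The second follows from $\widehat H(s)=1-s\int_0^\infty\e^{-sx}\overline H(x)\dd x$. \qed

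\section*{Appendix C: The proof of Lemma \ref{serv}}

From one departure to the next, the number of customers moves from $j$ to $\min\{j-1+\nu,n\}$. Since $a_0=\Pr\{\nu=0\}>0$, this finite chain reaches $0$ in finite expected time. Let $\pi_j$, $1\le j\le n$, be the expected number of services started with $j$ customers present.

There is exactly one transition from $1$ to $0$. For $j\ge2$, the number of transitions from $j$ to $j-1$ equals the number from $\{1,\dots,j-1\}$ to $\{j,\dots,n\}$. This gives the classical level crossing equations
\[
a_0\pi_1=1,\qquad a_0\pi_j=\sum_{i=1}^{j-1}\pi_i\Pr\{\nu>j-i\},\quad 2\le j\le n .
\]

Put $b=\max\{1,t\}$. The sum $\sum_{k\ge0}b^{-k}\Pr\{\nu>k\}$ equals $\rho$ if $\rho\le1$, and $(1-\E\sigma^\nu)/(1-\sigma)=1$ if $\rho>1$. Hence $\sum_{k\ge1}b^{-k}\Pr\{\nu>k\}\le a_0$, and induction gives $\pi_j\le b^{j-1}/a_0$.

If $\rho\le1$, Jensen's inequality gives $a_0\ge\e^{-\rho}\ge1/\e$. If $\rho>1$, it gives $\sigma=\E\e^{-\lambda(1-\sigma)\chi_1}\le a_0^{1-\sigma}$, so that $a_0\ge\sigma\,\theta^{-1/(\theta-1)}\ge\sigma/\e$. In both cases
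\[
\E N=\sum_{j=1}^n\pi_j\le\e\sum_{j=1}^nb^j .
\]
For $\rho>1$ this is at most $\e S/t$.

For $\rho\le1$ it equals $\e n$. Moreover, $N-1$ does not exceed the number of arrivals during the $N$ services, so Wald's identity gives $(1-\rho)\E N\le1$. By \eqref{invS},
\[
\frac{\E N}S\le(1-\rho)\E N+\frac{\E N}{n+2}\le1+\e ,
\]
which completes the proof. \qed

\end{document}
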